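# Monotone Dependence Is Not Always Maximal for Copula-based Kernel Dependency Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

The copula-based kernel dependency measure is the Maximum Mean Discrepancy between a copula and the uniform distribution. We ask whether it is largest when the variables are monotone functions of one another, as is known for two variables. For the Gaussian kernel the answer is negative in every dimension $d\ge4$ when the squared bandwidth is a suitable multiple of $d$. This is the scale selected by the median heuristic. We prove that no other scale fails: for sufficiently wider or narrower kernels, the monotone copulas are the only maximizers. At every bandwidth they come within an absolute factor of the maximum. The failure extends to the product Laplace kernel, and reflecting the Gaussian kernel at the boundary removes it for all dimensions and bandwidths.

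## 1. Introduction

A numerical value of dependence can be interpreted only if both ends of its scale are understood. The lower end should correspond to independence. For the upper end, the classical choice of Schweizer & Wolff (1981) is perfect monotone dependence.

Póczos et al. (2012) defined the dependence $I(\mathbf X)$ of continuous variables $\mathbf X=(X_1,\dots,X_d)$ as the Maximum Mean Discrepancy (MMD) between their copula and the uniform distribution. They verified four of the Schweizer–Wolff axioms: (i) $I$ is defined in every dimension, (ii) it is symmetric, (iii) it is nonnegative and vanishes exactly under independence, and (iv) increasing transformations of the variables do not change it. None of these concerns the upper end. The axiom that does is the following.

> (v) $I(\mathbf X)$ is maximal if and only if the $X_j$ are almost surely strictly monotone functions of one another.

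The closest earlier work is that of Roy et al. (2017; 2019). They use the Gaussian kernel, divide $I$ by its value under monotone dependence in every dimension, and prove (v) for $d=2$. The analogous question for the quadratic Wasserstein distance, discussed by Catalano & Lavenant (2025), was recently answered positively for two uniform marginals (Ansari, 2026) and for any number of Gaussian marginals (Schrott, 2026). Bernard & Müller (2020) give related bounds on expected distances under fixed marginals. To our knowledge, (v) has been neither proved nor refuted for the Gaussian kernel at any bandwidth $\sigma$ when $d\ge3$.

*We obtain four results.*

1. For every $d\ge4$, axiom (v) fails when $d/10\le\sigma^2\le d/6$. For large $d$ it fails when $d/64\le\sigma^2\le d/3$, and $I^2$ can exceed its supposed maximum by more than 14%.
2. The axiom holds when $\sigma^2\ge2d$ and when $\sigma^2\le cd$, where $c>0$ is an absolute constant.
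3. For all $d$ and $\sigma$, the maximum of $I$ is at most $\sqrt8$ times its monotone value.
4. Other common product kernels also fail, whereas a reflected Gaussian kernel satisfies (i)–(v) for all $d$ and $\sigma$.

The cause of the failure is the boundary of the unit cube. A copula is far from uniform if its points are close to each other, and also if they are far from a typical uniform point. The diagonal is the best copula in the first respect and the worst in the second. The dimension and the bandwidth decide which effect prevails.

All proofs are in the Appendix.

**Notation**: We identify a copula with its probability distribution on $[0,1]^d$, and write $\Pi$ for the uniform one. Throughout, $U\sim U[0,1]$, and a prime on a random variable denotes an independent copy. We write
$$N(t)\doteq\int_{-1/2}^{1/2}e^{-tw^2}dw=\sqrt{\pi/t}\;\operatorname{erf}(\sqrt t/2).$$

## 2. The Kernel Dependency Measure

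We first recall the measure. Let $k$ be a continuous positive definite kernel on $[0,1]^d$ with reproducing kernel Hilbert space $\mathcal H$, and let $\mu[P]=\mathbb E_{\mathbf Z\sim P}\,k(\cdot,\mathbf Z)$. The dependence of a random vector with copula $C$ is
$$I(C)\doteq\|\mu[C]-\mu[\Pi]\|_{\mathcal H}.$$

We mostly consider product kernels $k(\mathbf x,\mathbf y)=\prod_j\kappa(x_j-y_j)$, where the profile $\kappa$ is even and nonnegative on $[-1,1]$. Put $g(x)\doteq\mathbb E\,\kappa(x-U)$. For $\mathbf Z\sim C$,
$$I^2(C)=\mathbb E\prod_j\kappa(Z_j-Z_j')-2\,\mathbb E\prod_jg(Z_j)+(\mathbb E\,g(U))^d.\tag{1}$$

For the Gaussian kernel we use the parameters
$$\kappa(s)=e^{-as^2},\qquad a\doteq\frac1{2\sigma^2},\qquad t\doteq da=\frac d{2\sigma^2}.$$
Every copula has $\mathbb E\|\mathbf Z-\mathbf Z'\|^2=d/6$, so $\sigma^2=d/6$ is a natural bandwidth. Roy et al. (2019) take $\sigma$ to be the median of $\|\mathbf Z-\mathbf Z'\|$ under $\Pi$. By the law of large numbers, this also gives $\sigma^2/d\to1/6$.

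## 3. Monotone Copulas

**Definition 1.** *Let $M$ be the distribution of $(U,\dots,U)$. A copula is monotone if it is obtained from $M$ by replacing $U$ with $1-U$ in a fixed, possibly empty, set of coordinates.*

All monotone copulas have the same value in (1). Axiom (v) therefore says that $I(C)<I(M)$ for every other copula. The next lemma separates the two effects described in the Introduction.

**Lemma 2.** *For every copula $C$ we have $I^2(M)-I^2(C)=D_1-2D_2$, where*
$$D_1\doteq\mathbb E\Big[\frac1d\sum_j\kappa(Z_j-Z_j')^d-\prod_j\kappa(Z_j-Z_j')\Big]\ge0,$$
$$D_2\doteq\mathbb E\Big[\frac1d\sum_jg(Z_j)^d-\prod_jg(Z_j)\Big]\ge0.$$
*If $d=2$, then $D_1\ge2D_2$.*

The last statement is the known bivariate bound (Roy et al., 2019, Theorem 2).

## 4. Maximal Dependence

We compare $M$ with two copulas of standard types, an ordinal sum and a shuffle (Nelsen, 2006).

The first replaces one end of the diagonal by independent noise. If $U>\epsilon$, let $\mathbf Z=(U,\dots,U)$. Otherwise, draw $\mathbf Z$ uniformly from $[0,\epsilon]^d$. Denote the resulting copula by $C_\epsilon$.

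**Lemma 3.** *Suppose that $\kappa$ is smooth and*
$$\int_0^1\kappa'(y)^2\kappa(y)^{d-2}\,dy<(\kappa(0)-\kappa(1))^2\Big(\int_0^1\kappa(y)\,dy\Big)^{d-2}.\tag{2}$$
*Then $I(C_\epsilon)>I(M)$ for all sufficiently small $\epsilon>0$.*

In the rest of this section the kernel is Gaussian.

**Theorem 4** (Failure from dimension four). *Let $d\ge4$ and $d/10\le\sigma^2\le d/6$. Then $I(C_\epsilon)>I(M)$ for all sufficiently small $\epsilon>0$.*

Thus, according to $I$, independent noise can make four identical variables more dependent. The normalized measure $I(C)/I(M)$ of Roy et al. then exceeds one.

The gain from $C_\epsilon$ is small. A larger one comes from the copula $C_*$ in which $\lfloor d/2\rfloor$ coordinates equal $U$ and the others equal $U+\frac12\pmod 1$.

**Theorem 5** (Failure in high dimensions). *For all sufficiently large $d$ and all $\sigma$ with $d/64\le\sigma^2\le d/3$, some copula has $I(C)>I(M)$. For $\sigma^2=d/24$,*
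$$\lim_{d\to\infty}\frac{I^2(C_*)}{I^2(M)}=1.149\ldots$$

The next theorem shows that these examples occupy the only scale at which failure is possible.

**Theorem 6** (Maximality at the other scales). *There is an absolute constant $c>0$ such that, for $d\ge3$, the monotone copulas are the only maximizers of $I$ whenever*

*(a) $\sigma^2\ge2d$, or*

*(b) $\sigma^2\le cd$.*

*For $d\ge500$ one can take $c=1/1000$.*

At a fixed bandwidth, the axiom can therefore be lost and later regained as the dimension grows. With $\sigma=1$, a value used by Póczos et al. (2012), it holds for $d=2$, fails for $6\le d\le10$, and holds for $d\ge1000$.

Part (b) is the harder one. A narrow kernel notices a displaced piece of the diagonal mainly near the cuts, although the whole piece contributes to $D_2$. We handle this with a rigidity inequality: a coupling of two uniform variables that nearly preserves short distances must nearly preserve the distance to the boundary.

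**Lemma 7** (Rigidity). *Let $\theta\ge1$ and $t\ge3\theta^2$. Put $\psi(s)=e^{-ts^2/2}$ and $v(x)=5-e^{-\theta x}-e^{-\theta(1-x)}$. Every pair $(X,Y)$ with $U[0,1]$ marginals satisfies*
$$\mathbb E\big[(\psi(X-X')-\psi(Y-Y'))^2\big]\ \ge\ \frac{\theta^4}{8t^3}\,\mathbb E\big[(v(X)-v(Y))^2\big].$$

Even at the critical scale, $I(M)$ has the correct order of magnitude.

**Theorem 8** (Uniform bound). *For all $d\ge2$, all $\sigma>0$ and all copulas $C$, we have $I^2(C)\le8\,I^2(M)$. The same holds for every positive mixture of Gaussian kernels.*

## 5. The Choice of Kernel

The failure is not peculiar to the Gaussian profile.

**Theorem 9.** *In each of the following cases some copula has $I(C)>I(M)$.*

*(a) The dimension is large and $k(\mathbf x,\mathbf y)=\exp(-10\|\mathbf x-\mathbf y\|_1/d)$.*

*(b) The dimension is large and $\kappa(s)=\kappa_0(s\sqrt{12/d})$, where $\kappa_0$ is any fixed $C^2$ positive definite profile, scaled so that $\kappa_0(0)=1$ and $\kappa_0''(0)=-2$.*

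*(c) The dimension is three and $\kappa(s)=e^{-\beta s^2}\cos(\pi s/2)$ with $\beta>0$ small.*

The profile in (c) has a positive Fourier transform, so the kernel is universal (Micchelli et al., 2006). Together with Lemma 2 and Theorem 4, this shows that $d=2$ is the only dimension in which $M$ is a maximizer for all universal product kernels.

Lemma 2 also suggests a remedy, which is to make $g$ constant. This device is familiar from wrap-around discrepancies (Hickernell, 1998). A periodic kernel, however, gives $M$ and $C_*$ the same value. We use instead the reflected Gaussian kernel known from density estimation (Botev et al., 2010). With $\varphi_\sigma$ the centered normal density of variance $\sigma^2$, let
$$r_\sigma(x,y)\doteq\sum_{n\in\mathbb Z}\big[\varphi_\sigma(x-y+2n)+\varphi_\sigma(x+y+2n)\big]=1+2\sum_{n\ge1}e^{-\pi^2n^2\sigma^2/2}\cos(n\pi x)\cos(n\pi y).\tag{3}$$

**Theorem 10** (Reflected kernel). *Let $k(\mathbf x,\mathbf y)=\prod_jr_\sigma(x_j,y_j)$. For all $d\ge2$ and $\sigma>0$, the measure $I$ satisfies (i)–(v), and $I^2(M)=\mathbb E\,r_\sigma(U,U')^d-1$.*

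This kernel is positive, bounded and Lipschitz, so the rank estimators and consistency theorems of Póczos et al. (2012) apply to it. The normalization by a $d$-th moment parallels that of distance multicorrelation (Böttcher et al., 2019).

## 6. Numerical Illustrations

The table shows the two competing terms for $C_*$ and the Gaussian kernel, in the limit $d\to\infty$. Its entries are rounded values of the closed forms (7) in the Appendix.

| $\sigma^2/d$ | $t$ | $D_1$ | $2D_2$ | $I^2(M)$ | $I^2(C_*)/I^2(M)$ |
|---|---|---|---|---|---|
| 1/6 | 3 | 0.0356 | 0.0273 | 0.0563 | 0.851 |
| 1/12 | 6 | 0.0623 | 0.0644 | 0.1202 | 1.017 |
| 1/24 | 12 | 0.0651 | 0.0939 | 0.1926 | 1.149 |
| 1/32 | 16 | 0.0565 | 0.0877 | 0.2176 | 1.143 |
| 1/64 | 32 | 0.0312 | 0.0323 | 0.2434 | 1.005 |
| 1/96 | 48 | 0.0208 | 0.0085 | 0.2260 | 0.945 |

The largest ratio in the table occurs at half the median-heuristic bandwidth, one of the scales in the multi-scale tests of Roy et al. (2019). In the first row $C_*$ does not exceed $M$, but $C_\epsilon$ does.

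## 7. Discussion and Conclusion

For $d\ge4$ we have determined, up to absolute constants, the Gaussian bandwidths at which monotone dependence fails to maximize the copula-based kernel measure. They are those with $\sigma^2$ of order $d$. The failure affects the reading of $I$ as a strength of dependence. It does not affect the validity of independence tests based on $I$.

We have not identified the maximizers inside the critical range, and the constants in Theorems 6 and 8 are not optimized. The Gaussian kernel in dimension three remains open at intermediate bandwidths. This case appears delicate: at $\sigma^2=0.4$, inequality (2) fails by only about half a percent.

## Appendix

### A. Proof of Lemma 2 and Auxiliary Facts

Each pair $(Z_j,Z_j')$ is distributed as $(U,U')$. The identity therefore follows from (1), and $D_1,D_2\ge0$ by the inequality of arithmetic and geometric means.

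For $d=2$, let $H=\kappa(Z_1-Z_1')-\kappa(Z_2-Z_2')$. Its conditional expectations given $\mathbf Z$ and given $\mathbf Z'$ are $g(Z_1)-g(Z_2)$ and $g(Z_1')-g(Z_2')$. These are centered and independent, hence orthogonal. Bessel's inequality gives
$$2D_1=\mathbb EH^2\ge2\,\mathbb E(g(Z_1)-g(Z_2))^2=4D_2.\qquad\blacksquare$$

We record two facts for later use. For $y\in\mathbb R^d$ with mean $\bar y$, let
$$G(y)=\frac1d\sum_je^{y_j}-e^{\bar y},\qquad \operatorname{var}(y)=\frac1d\sum_j(y_j-\bar y)^2=\frac1{d^2}\sum_{i<j}(y_i-y_j)^2.$$
Then
$$\tfrac12e^{\min y}\operatorname{var}(y)\le G(y)\le\tfrac12e^{\max y}\operatorname{var}(y),\qquad G(y)\ge\operatorname{var}(e^{y/2}).\tag{4}$$
The first two bounds are Taylor's theorem at $\bar y$. The third (Aldaz, 2009) follows from $e^{\bar y/2}\le\frac1d\sum_je^{y_j/2}$. For the Gaussian kernel, $D_1=\mathbb E\,G(y)$ with $y_j=-t(Z_j-Z_j')^2$, and $D_2=\mathbb E\,G(y)$ with $y_j=d\log g(Z_j)$.

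Next, the Gaussian $g$ is symmetric about $1/2$. It increases on $[0,1/2]$, since $g'(x)=\kappa(x)-\kappa(1-x)$. Moreover,
$$g(\tfrac12+w)=e^{-aw^2}h(w),\qquad h(w)=\int_{-1/2}^{1/2}e^{-ay^2}\cosh(2awy)\,dy,\tag{5}$$
and $h$ increases with $|w|$.

### B. Proof of Lemma 3

Let $F=\mu[M]-\mu[\Pi]$, that is,
$$F(\mathbf z)=\int_0^1\prod_j\kappa(z_j-y)\,dy-\prod_jg(z_j).$$
Expanding the squared norm gives $I^2(C_\epsilon)-I^2(M)\ge2\int F\,d(C_\epsilon-M)$.

The two copulas differ only on $[0,\epsilon]^d$, where both have mass $\epsilon$ and the same marginals. In the second order Taylor expansion of $F$ at $0$, only the mixed terms therefore contribute. For $i\ne j$,
$$\int z_iz_j\,d(C_\epsilon-M)=\epsilon\Big(\frac{\epsilon^2}4-\frac{\epsilon^2}3\Big)=-\frac{\epsilon^3}{12}.$$
By the symmetry of $F$,
$$I^2(C_\epsilon)-I^2(M)\ge-\binom d2\frac{\epsilon^3}6\,\partial_1\partial_2F(0)+O(\epsilon^4).$$
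Since $g'(0)=\kappa(0)-\kappa(1)$, the derivative $\partial_1\partial_2F(0)$ is the left side of (2) minus the right side, and is negative. ∎

### C. Proof of Theorem 4

After division by $a^2$, inequality (2) reads $L(t)<R$, where
$$L(t)=4\int_0^1y^2e^{-ty^2}dy=\frac2t\big(N(4t)-e^{-t}\big),\qquad R=\Big(\frac{1-e^{-a}}a\Big)^2g(0)^{d-2}.\tag{6}$$
By assumption $3\le t\le5$ and $a\le t/4\le5/4$.

We first bound $R$. The series of $\sinh$ gives $(1-e^{-a})/a\ge e^{-a/2}(1+a^2/24)$. The variable $U^2$ has mean $1/3$, variance $4/45$ and third central moment $16/945$. Since $e^x\ge1+x+x^2/2+x^3/6$ for all real $x$,
$$g(0)=\mathbb Ee^{-aU^2}\ge e^{-a/3}\Big(1+\frac{2a^2}{45}-\frac{8a^3}{2835}\Big)\ge e^{-a/3}\Big(1+\frac{a^2}{25}\Big).$$
Also $1+a^2/25\ge e^{a^2/26}$ for $a\le5/4$, by $\log(1+x)\ge x-x^2/2$. Consequently,
$$\log R\ \ge\ -\frac t3-a\Big(\frac13-\frac t{26}\Big)\ \ge\ -\frac{5t}{12}+\frac{t^2}{104}\ \ge\ -\frac{5t}{12}+\frac{t-2}{13},$$
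where we used $a\le t/4$ and $t^2\ge8t-16$.

It remains to show that $L(t)\exp\big(\frac{5t}{12}-\frac{t-2}{13}\big)<1$ on $[3,5]$. This function is a positive mixture of exponentials, hence convex, so the endpoints suffice. Use $N(4t)\le\frac12\sqrt{\pi/t}$ in (6). The value at $t=3$ is then below $0.308\times3.233<1$, and the value at $t=5$ is below $0.156\times6.377<1$. ∎

### D. Proof of Theorem 5

The range to be covered is $3/2\le t\le32$.

**The range $3/2\le t\le6$.** The convex function $L(t)e^{t/3}$ equals $0.967\ldots$ and $0.884\ldots$ at the endpoints, so it is below $0.97$ throughout. Jensen's inequality, applied to both factors in (6), gives $R\ge e^{-t/3-a/3}$. Since $a\le6/d$, inequality (2) holds on the whole range once $d$ is large.

**The range $6\le t\le32$.** We use $C_*$. If $U$ and $U'$ lie in the same half of $[0,1]$, all coordinate differences agree. Otherwise $s=|U-U'|$ has sub-probability density $2\min(s,1-s)$, and the shifted coordinates are at distance $1-s$. Hence
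$$D_1\to2\int_0^1\min(s,1-s)\big[e^{-ts^2}-e^{-t/4-t(s-1/2)^2}\big]ds.$$
Next, $\log g(x)=-\frac td\big(\frac1{12}+(x-\frac12)^2\big)+O(d^{-2})$. The shift replaces $r=|U-\frac12|$ by $\frac12-r$, so
$$D_2\to2e^{-t/12}\int_0^{1/2}\big[e^{-tr^2}-e^{-t/16-t(r-1/4)^2}\big]dr.$$
The convergence is uniform for bounded $t$. Evaluating the integrals, and treating (1) in the same way, we get
$$\begin{aligned}
D_1&\to(1-e^{-t/2})^2/t+2N(4t)-(1+e^{-t/4})N(t),\\
D_2&\to e^{-t/12}\big[N(t)-e^{-t/16}N(t/4)\big],\\
I^2(M)&\to2N(4t)-(1-e^{-t})/t-2e^{-t/12}N(t)+e^{-t/6}.
\end{aligned}\tag{7}$$
Let $\Delta(t)=\lim(2D_2-D_1)$. Formulas (7) give $\Delta(6)>0.002$, $\Delta(32)>0.001$, and the stated ratio at $t=12$.

To pass from the endpoints to the interval we use Laguerre's rule of signs (Pólya & Szegő, 1976, Part V, Problem 80). It states that if a nonzero integrable $f$ has $n$ sign changes, then $\int_0^1e^{-tq}f(q)\,dq$ has at most $n$ real zeros, counted with multiplicity. Changing variables in the integrals above writes $\Delta$ in this form, with
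$$f(q)=\frac{2\cdot\mathbf 1_{(1/12,\,1/3)}}{\sqrt{q-1/12}}-\frac{4\cdot\mathbf 1_{(7/48,\,5/24)}}{\sqrt{q-7/48}}+\Big(\frac1{\sqrt{q-1/4}}-2\Big)\mathbf 1_{(1/4,\,1/2)}-\min\Big(1,\frac1{\sqrt q}-1\Big).$$
On the four intervals with endpoints $0,\frac1{12},\frac7{48},\frac5{24},\frac13$, the signs of $f$ are $-,+,-,+$. On $(\frac13,\frac12)$ it equals $(q-\frac14)^{-1/2}-q^{-1/2}-1$, which is decreasing. On $(\frac12,1)$ it is negative. Thus $f$ has four sign changes.

We can locate four zeros of $\Delta$ outside $[6,32]$:

- There is a double zero at $0$, since (4) gives $\Delta(t)=O(t^2)$.
- There is a zero in $[\frac14,6)$, since $\Delta(\frac14)\le0$ by Theorem 6(a), which is proved independently below.
- There is a zero in $(32,\infty)$, since $t\Delta(t)\to-1$ by (7).

Hence $\Delta>0$ on $[6,32]$, and uniform convergence completes the proof. ∎

### E. Proof of Lemma 7

Let $K$ be the operator on $L^2[0,1]$ with kernel $\psi(x-y)$. By Young's inequality, its norm is at most $\lambda_0=\int_{\mathbb R}\psi=\sqrt{2\pi/t}$. Put $\lambda=\lambda_0e^{\theta^2/(2t)}$. Note that $3\le v\le5$ on $[0,1]$.

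**Step 1: $Kv-\lambda v$ is nondecreasing on $[0,1/2]$.** The formula $v'(y)=\theta(e^{-\theta y}-e^{-\theta(1-y)})$ extends to $\mathbb R$. It satisfies $v'(1+s)=-v'(-s)$ and $\int_{\mathbb R}\psi(x-y)v'(y)\,dy=\lambda v'(x)$. Fix $x\in[0,1/2]$ and let $Q(s)=\psi(x+s)-\psi(1-x+s)$. Integration by parts gives
$$(Kv)'(x)=v(0)Q(0)+\int_0^1\psi(x-y)v'(y)\,dy=\lambda v'(x)+v(0)Q(0)-\int_0^\infty v'(-s)Q(s)\,ds.$$
For $s\ge0$, the concavity of $u\mapsto1-e^{-u}$ yields
$$0\le Q(s)=e^{-t(x+s)^2/2}\big(1-e^{-t(1-2x)(1+2s)/2}\big)\le(1+2s)e^{-ts^2/2}Q(0).$$
Also $0\le v'(-s)\le\theta e^{\theta s}$. Substituting $u=\theta s$ and using $\theta\ge1$ and $t\ge3\theta^2$, we obtain
$$\int_0^\infty v'(-s)Q(s)\,ds\le Q(0)\int_0^\infty(1+2u)e^{u-3u^2/2}du=\frac{5J+2}3\,Q(0),$$
where $J=\int_0^\infty e^{u-3u^2/2}du\le e^{1/6}\big(\frac13+\sqrt{\pi/6}\big)<1.3$. Since $(5J+2)/3<3\le v(0)$, the claim follows.

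By symmetry, $v$ and $Kv-\lambda v$ are both nondecreasing functions of $\min(x,1-x)$. Therefore, for all $x,y\in[0,1]$,
$$(v(x)-v(y))\,(Kv(x)-Kv(y))\ge\lambda\,(v(x)-v(y))^2.\tag{8}$$

**Step 2: comparison of two operators.** We work in $L^2$ of the distribution of $(X,Y)$. The map $V_X:f\mapsto f(X)$ is an isometry from $L^2[0,1]$ into this space. The operator $K_X=V_XKV_X^*$ has kernel $\psi(X-X')$ and norm at most $\lambda_0$. Define $K_Y$ likewise, and let $T=K_X-K_Y$. The left side of the lemma is the squared Hilbert–Schmidt norm of $T$.

Put $\delta=v(X)-v(Y)$ and $m=\frac12(v(X)+v(Y))$. We may assume $\delta\neq0$. Since $m=v(X)-\delta/2=v(Y)+\delta/2$,
$$Tm=(Kv)(X)-(Kv)(Y)-\tfrac12(K_X+K_Y)\delta.$$
By (8),
$$\langle\delta,Tm\rangle\ge(\lambda-\lambda_0)\|\delta\|^2\ge\frac{\lambda_0\theta^2}{2t}\|\delta\|^2.$$
The vectors $\delta$ and $m$ are orthogonal, because $\mathbb Ev(X)^2=\mathbb Ev(Y)^2$. Since $T$ is self-adjoint and $\|m\|\le5$,
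$$\|T\|_{HS}^2\ge\frac{2\langle\delta,Tm\rangle^2}{\|\delta\|^2\|m\|^2}\ge\frac{\pi\theta^4}{25t^3}\|\delta\|^2\ge\frac{\theta^4}{8t^3}\|\delta\|^2.\qquad\blacksquare$$

### F. Proof of Theorem 6

We show that $D_1=0$ only for monotone copulas, and that $2D_2\le\rho D_1$ for some $\rho<1$. The theorem then follows from Lemma 2.

Let $W_j=Z_j-\frac12$. Fix $i<j$, and put $p=W_i-W_j$ and $q=W_i+W_j$. Then
$$(Z_i-Z_i')^2-(Z_j-Z_j')^2=(p-p')(q-q').$$
Since $\mathbb Ep=\mathbb Eq=\mathbb Epq=0$,
$$\mathbb E(p-p')^2(q-q')^2=2\,\mathbb Ep^2q^2+2\,\mathbb Ep^2\,\mathbb Eq^2.\tag{9}$$
If $D_1=0$, then (9) vanishes for every pair by (4). For each pair, either $p=0$ almost surely or $q=0$ almost surely. Hence $C$ is monotone.

**(a)** We have $\mathbb Ep^2+\mathbb Eq^2=1/3$ and $p^2+q^2\le1$. The function $(x,y)\mapsto xy/(x+y)$ is concave on the positive quadrant, so
$$3\,\mathbb Ep^2\,\mathbb Eq^2\ge\mathbb E\frac{p^2q^2}{p^2+q^2}\ge\mathbb Ep^2q^2.$$
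Thus (9) is at least $\frac83\mathbb E(W_i^2-W_j^2)^2$, and (4) gives
$$D_1\ge\tfrac43a^2e^{-t}\sum_{i<j}\mathbb E(W_i^2-W_j^2)^2.$$
In (5), $g$ decreases and $h$ increases with $|w|$. It follows that $|\log g(Z_i)-\log g(Z_j)|\le a|W_i^2-W_j^2|$. As $g\le1$, (4) gives
$$2D_2\le a^2\sum_{i<j}\mathbb E(W_i^2-W_j^2)^2.$$
We may take $\rho=\frac34e^t$, which is less than one for $t\le1/4$.

**(b)** Assume $t\ge3$ and put $\theta=\max(1,\sqrt a)$. Since $d\ge3$, we have $t/\theta^2=\min(d,t)\ge3$. By the last bound in (4) and Lemma 7,
$$D_1\ge\frac{\theta^4}{8t^3d^2}\sum_{i<j}\mathbb E(v(Z_i)-v(Z_j))^2.\tag{10}$$

We now compare $g$ with $v$. For $x\in[0,1/2]$,
$$g'(x)=\int_x^{1-x}2aye^{-ay^2}dy,\qquad v'(x)=\int_x^{1-x}\theta^2e^{-\theta y}dy.$$
The ratio of the integrands is at most $2ea/\theta^3$. For $a\le1$ this is immediate, and for $a\ge1$ it follows from $se^{s-s^2}\le1$ with $s=\theta y$. By symmetry, $|g(x)-g(y)|\le2ea\theta^{-3}|v(x)-v(y)|$ on $[0,1]$.

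Let $g_*=g(1/2)$. Then $g_*/2\le g\le g_*$, so (4) gives
$$2D_2\le g_*^d\sum_{i<j}\mathbb E(\log g(Z_i)-\log g(Z_j))^2\le\frac{16e^2a^2}{\theta^6}\,g_*^{d-2}\sum_{i<j}\mathbb E(v(Z_i)-v(Z_j))^2.$$
Comparing with (10) and using $128e^2<1000$, we may take
$$\rho=1000\,u^5g_*^{d-2},\qquad u=\min(d,t).$$

For $a\le1$ we have $g_*\le1-a/12+a^2/160\le e^{-a/13}$. For $a\ge1$, monotonicity in $a$ gives $g_*\le e^{-1/13}$. In both cases $\rho\le1000u^5e^{-(u-2)/13}$. This bound decreases for $u\ge65$ and is below one at $u=500$. That covers $d\ge500$ with $\sigma^2\le d/1000$.

For $3\le d<500$, use $g_*\le\min(1,\sqrt{\pi/a})$ to get $\rho\le1000\cdot500^5\sqrt{2\pi}\,\sigma$. This is below one when $\sigma^2\le cd$ and $c$ is a small enough absolute constant. ∎

### G. Proof of Theorem 8

Since $I^2$ is linear in the kernel, it suffices to treat one Gaussian. By Lemma 2 we may assume $d\ge3$, and it is enough to prove $2D_2\le7I^2(M)$. Let $W=U-\frac12$, and put
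$$N=N(t),\qquad A=\|\mu[M]\|^2,\qquad B=\mathbb E\,g(U)^d,\qquad S=A-N^2.$$

**Lower bound on $I^2(M)$.** Let $\bar M$ be the average of the monotone copulas, and let $A_0=\|\mu[\bar M]\|^2$. The coordinate reflections act unitarily on $\mathcal H$. The element $\mu[\bar M]$ is the orthogonal projection of $\mu[M]$ onto their common fixed subspace, which contains $\mu[\Pi]$. Hence $I^2(M)\ge A-A_0$ and $B=\langle\mu[\bar M],\mu[\Pi]\rangle$. Jensen's inequality gives $\|\mu[\Pi]\|^2\le B$, so Cauchy–Schwarz gives $B\le A_0$.

Averaging over signs, we find
$$A=\mathbb E\big[e^{-tW^2-tW'^2}\cosh(2tWW')\big],\qquad A_0=\mathbb E\big[e^{-tW^2-tW'^2}\cosh^d(2aWW')\big].$$
If $\xi$ is the mean of $d$ independent random signs, then $\cosh^d(x/d)=\mathbb E\cosh(\xi x)$, and $\mathbb E\xi^{2n}\le1/d$ for $n\ge1$. Thus $\cosh^d(x/d)-1\le(\cosh x-1)/d$, which gives $A_0\le N^2+S/3$. Therefore
$$I^2(M)\ge\tfrac23S,\qquad B\le N^2+\tfrac13S.\tag{11}$$
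Moreover, $\cosh x-1\ge x^2/2$ and integration by parts give
$$S\ge2t^2\big(\mathbb E\,W^2e^{-tW^2}\big)^2=\tfrac12(N-e^{-t/4})^2.$$

**Upper bound on $D_2$.** By Jensen's inequality, $D_2\le B-B_0$, where $B_0=\exp(d\,\mathbb E\log g(U))$. By (5), $e^{-tW^2}=g(U)^dh(W)^{-d}$, and both factors decrease with $|W|$. Chebyshev's association inequality and Jensen's inequality give
$$N\ge B\exp(-d\,\mathbb E\log h(W))=Be^{-t/12}/B_0.$$
So $D_2\le\eta B$, with $\eta=1-e^{-t/12}/N\in[0,1]$.

We claim that $\eta N^2\le(N-e^{-t/4})^2$. After expansion, this is equivalent to
$$Ne^{t/12}\big(1-(e^{t/6}-1)^2\big)\le1.$$
Hoeffding's lemma for $W^2\in[0,\frac14]$ gives $Ne^{t/12}\le e^{t^2/128}$, and the bracket is at most $e^{-t^2/36}$. This proves the claim, and hence $\eta N^2\le2S$. By (11),
$$2D_2\le4S+\tfrac23S\le7I^2(M).\qquad\blacksquare$$

### H. Proof of Theorem 9

**(a)** Repeat the computation of Appendix D for $C_*$. For points in different halves, the average coordinate distance tends to $1/2$. Also $\mathbb E|x-U|=\frac14+(x-\frac12)^2$. Hence
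$$D_1\to2\Big[\Big(\frac{1-e^{-5}}{10}\Big)^2-\frac{e^{-5}}4\Big]=0.0163\ldots,$$
$$2D_2\to2e^{-5/2}\big[N(10)-e^{-5/8}N(5/2)\big]=0.0171\ldots$$

**(b)** Uniformly on $[-1,1]$ we have $\log\kappa(s)=-12s^2/d+o(1/d)$. The limits (7) therefore hold with $t=12$.

**(c)** At $\beta=0$, the two sides of (2) are $\pi/6<2/\pi$. By continuity, Lemma 3 applies for small $\beta>0$. ∎

### I. Proof of Theorem 10

By (3), $\mathcal H$ contains all products $\prod_j\cos(n_j\pi x_j)$. Their span is dense in $C([0,1]^d)$ by the Stone–Weierstrass theorem. The kernel is thus universal, which gives (iii). Axioms (i), (ii) and (iv) hold by construction.

Since $r_\sigma>0$ and $\mathbb E\,r_\sigma(x,U)=1$ for every $x$, the inequality of arithmetic and geometric means gives
$$I^2(C)=\mathbb E\prod_jr_\sigma(Z_j,Z_j')-1\le\mathbb E\,r_\sigma(U,U')^d-1.$$
Monotone copulas attain equality, because $r_\sigma(1-x,1-y)=r_\sigma(x,y)$.

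Conversely, equality forces $r_\sigma(Z_j,Z_j')=r_\sigma(Z_1,Z_1')$ almost surely for every $j$. The integral operators on $L^2(C)$ with these kernels then coincide. By (3), the eigenvalue $e^{-\pi^2\sigma^2/2}$ of the $j$-th operator is simple, with unit eigenfunction $\sqrt2\cos(\pi Z_j)$. Hence $\cos(\pi Z_j)=\pm\cos(\pi Z_1)$ with a deterministic sign. That is, $Z_j=Z_1$ almost surely or $Z_j=1-Z_1$ almost surely. ∎
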